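\documentclass[a4paper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\vspace{1ex}\noindent\textbf{#1}}
\newcommand{\pf}{\par\vspace{1ex}\noindent\textit{Proof.}~}
\newcommand{\epf}{\hfill$\square$\par\vspace{1ex}}

\begin{document}

\title{\LARGE \bf The Braking Attitude and Optimal Selection of the Quaternion Equilibrium in Switching Attitude Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a switching attitude controller, which chooses between the two quaternions that represent its target, is optimal among all torque inputs. The central object is the \textit{braking attitude}, at which pure damping would bring the body to rest. For every inertia matrix, we give an explicit two-mode controller that selects the equilibrium nearer to the braking attitude. It is optimal from every state for a cost with constant torque weight that is constructed together with it, and it is globally exponentially stable when implemented with hysteresis. We then treat prescribed costs: sums of torque, speed, and attitude penalties, with weight matrices matched to the inertia and a sufficiently small attitude weight. The exact optimal feedback is again a two-mode Lyapunov-based switching law, close to the explicit one. This holds on the whole state space for a family of sextic speed penalties, and on any given bounded set for a quadratic one. Also, we prove that the shorter-path controller and a recent Lyapunov-based controller are optimal for no smooth nonnegative infinite-horizon cost that is quadratic and strictly convex in the torque. Last, for minimum-effort maneuvers of fixed duration, every selection rule defined by polynomial inequalities picks the cheaper equilibrium on asymptotically half of the high-speed states.
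\end{abstract}

\section{Introduction}
Consider a spinning flyer whose attitude reference suddenly changes. It can oppose its motion and turn back, or keep turning and meet the reference from the other side. Flight tests show that this decision matters. Gon\c{c}alves, Bena, and P\'erez-Arancibia~\cite{GBP} report a reduction in control effort of about $53\,\%$ in yaw maneuvers for which their controller takes the longer path. It is natural to ask what the best decision is, and whether a controller that only chooses between two smooth laws can be optimal among all torque inputs.

In quaternion coordinates, the decision is a choice between two equilibria that represent the same orientation~\cite{Bhat}. The usual rule takes the shorter path. To account for the angular velocity, \cite{S10} extracts rules from simulations; \cite{Mayhew,S12} develop hybrid controllers with hysteresis; \cite{MPS} compares the simulated costs of two fixed laws; and \cite{ROBOT,GBP} select the mode with the smaller \textit{Lyapunov function} (LF). These works do not compare their controllers with the true optimum.

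The optimum is described by the \textit{Hamilton--Jacobi--Bellman} (HJB) equation. Explicit solutions are known when the attitude is ignored~\cite{Debs,TCR}, and for the kinematics with special weights~\cite{Saccon}. For the full dynamics, \cite{KT} obtains an inverse-optimal law with a state-dependent torque weight, in coordinates that exclude half-turns; and \cite{Liu,Bousclet} propose regulators built on the geodesic distance. To our knowledge, no earlier work derives a globally optimal feedback together with its velocity-dependent switching surface.

Here, we obtain such feedbacks for every inertia matrix. Our main results are Propositions~3 and~4. Proposition~3 solves the HJB equation explicitly and globally, for a cost with constant torque weight whose attitude term is designed for this purpose. Proposition~4 treats prescribed polynomial costs with inertia-matched weights and a small attitude weight. It shows that the architecture of~\cite{Mayhew,GBP}, two smooth modes selected by the smaller LF, is exactly optimal. The result is global for a family of sextic speed penalties and semiglobal for a quadratic one. Two further results explain why a new design is needed. Proposition~1 shows that, for smooth costs quadratic in the torque, an optimal switching surface must be invariant under the average of the two closed loops, a test that the controller of~\cite{GBP} fails. Proposition~2 shows that, for minimum effort over a fixed horizon, algebraic selection rules are asymptotically no more accurate than a coin toss at high speed.

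Several of our tools are classical. The condition in Proposition~1 is a Rankine--Hugoniot relation, familiar from the singularities of Hamilton--Jacobi equations~\cite{CS}. The LFs of Proposition~3 join the solutions in~\cite{Debs,TCR} and~\cite{Saccon} by forwarding~\cite{MP,SJK}, and the braking attitude is a rotational analogue of the capture point~\cite{Pratt}. Proposition~4 uses the stable-manifold approach to HJB equations~\cite{vdS} and its slow--fast version~\cite{Fenichel,Fridman}.

Section~\ref{S2} introduces the model and the braking attitude. Section~\ref{S3} proves the two limitations of existing rules. Section~\ref{S4} defines and analyzes the new controller. Section~\ref{S5} treats prescribed costs, and Section~\ref{S6} concludes.

\vspace{1ex}
\textit{\textbf{Notation:}}
\begin{enumerate}
\item $\mathcal{S}^3$ is the group of unit quaternions, with product $\otimes$ and identity $\one$. We write $[m;n]$ for the quaternion with scalar part $m$ and vector part $n$.
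\item $\operatorname{Exp}(v)=[\cos(\|v\|/2);\,\sin(\|v\|/2)\,v/\|v\|]$.
\item $\|v\|_R^2=v^TRv$, and $\nabla_h$ is the gradient in $h$ at fixed $q$.
\item \textit{Smooth} means $C^\infty$. The positive constant $C$ may change from line to line.
\end{enumerate}

\section{Attitude Dynamic Model and Braking Attitude}\label{S2}
\subsection{Rigid-Body Dynamics}
Let $J>0$ be the inertia matrix, $q=[m;n]$ the attitude relative to the target, and $h=J\omega$ the body angular momentum. The state $x=(q,h)\in\X=\mathcal{S}^3\times\mathbb{R}^3$ obeys
\begin{equation}
\dot q=\tfrac12\,q\otimes[0;J^{-1}h],\qquad \dot h=h\times J^{-1}h+\tau,
\label{dyn}
\end{equation}
which we abbreviate as $\dot x=f(x)+B\tau$. The torque-free flow $\phi_t$ preserves $\|h\|^2$, $h^TJ^{-1}h$, and the product volume on $\X$. The two targets are $x_\sigma=(\sigma\one,0)$, with $\sigma\in\{+1,-1\}$.

For a running cost $L\ge0$, the \textit{value function} $V(x)$ is the infimum of $\int_0^\infty L\,dt$ over all locally square-integrable inputs that make the trajectory from $x$ converge to one of the targets. An input is \textit{optimal} if it attains this infimum and the infimum is finite.

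The case $J=I$ also describes the feedback-linearized tracking error of~\cite{GBP}, for any inertia and smooth reference. In the notation of that paper, take $q=q_{\rm e}^{-1}$ and $h=-\omega_{\rm e}$, and let $\tau$ stand for $\dot\omega-\dot\omega_{\rm d}$. Its controller then reads
\begin{equation}
\tau_\sigma=-k_\omega h-\sigma(Kn+k_n\dot n),\qquad \Lambda=m-\alpha\,n^Th,
\label{old}
\end{equation}
where $\dot n=\frac12(mh+n\times h)$, the gains satisfy $K,k_\omega>0$ and $k_n,\alpha\ge0$, and $\sigma=\sgn\Lambda$ up to hysteresis. The shorter-path controller is the case $k_n=\alpha=0$.

\subsection{The Braking Attitude}
Fix $k_0>0$, $k_1\ge0$, and a torque weight
\begin{equation}
R=a_1I+a_2J^{-1}>0,\qquad a_1,a_2\in\mathbb{R}.
\label{R}
\end{equation}
The choice $R=I$ is always allowed. Define
\begin{equation*}
e=\|h\|_R^2,\qquad k=k_0+k_1e,\qquad S=k_0e+\tfrac12k_1e^2 .
\end{equation*}
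By (\ref{R}), $\dot e=2h^TR\tau$ along (\ref{dyn}).

We call $\tau=-kh$ the \textit{braking law} and denote its closed-loop vector field by $Y$. Under this law, $r=\sqrt e$ satisfies $\dot r=-kr$, and $(q,h/r)$ performs a torque-free motion in the time variable $\int r\,dt$. The total elapsed value of that variable is $\int_0^{r}ds/(k_0+k_1s^2)=r\theta(e)$, where
\begin{equation*}
\theta(e)=\int_0^1\frac{ds}{k_0+k_1es^2}.
\end{equation*}
Hence, the state converges to $(p,0)$, where the \textit{braking attitude}
\begin{equation}
p=[\mu;\nu]=q\otimes b(h)
\label{p}
\end{equation}
is the attitude component of $\phi_{\theta(e)}(x)$. The map $b$ is smooth, with $b(0)=\one$, and $(p,h)$ are global coordinates on $\X$. For $J=\operatorname{diag}(J_1,J_1,J_3)$,
\begin{equation*}
b=\operatorname{Exp}(\theta h/J_1)\otimes\operatorname{Exp}\big(\theta(J_3^{-1}-J_1^{-1})[0~0~h_3]^T\big).
\end{equation*}
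In general, $b$ is given by Jacobi's solution of the free rigid body.

Now, let $\tau$ be arbitrary and put $v=\tau+kh$. Since $p$ is constant along $Y$, we have $\dot p=\frac12p\otimes[0;G(h)v]$ for a smooth matrix $G$ with $G(0)=J^{-1}/k_0$. Therefore,
\begin{equation}
\dot\mu=g^Tv,\qquad g=\nabla_h\mu=-\tfrac12G^T\nu .
\label{mudot}
\end{equation}
Also, $\dot S=2kh^TR\tau$ gives
\begin{equation}
\|\tau\|_R^2+k^2e=\|v\|_R^2-\dot S\ \ge\ |\dot S| .
\label{square}
\end{equation}

\section{Performance Problem}\label{S3}
\subsection{A Necessary Condition for Optimal Switching}
We call a cost \textit{regular} if
\begin{equation*}
L(x,\tau)=\|\tau-\tau_0(x)\|_{Q(x)}^2+\ell(x),
\end{equation*}
with $\tau_0$, $Q>0$, and $\ell\ge0$ smooth. This class is preserved by feedback linearization.

Consider two smooth laws $\tau_{\pm1}(x)$ and a smooth switching function $\Lambda$ whose differential does not vanish on $\Sigma=\{\Lambda=0\}$. We say that this controller is \textit{optimal near} $\bar x\in\Sigma$ if, from every $x\notin\Sigma$ near $\bar x$, some optimal trajectory begins with an arc generated by the law $\tau_{\sgn\Lambda(x)}$. Define the averaged closed loop
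\begin{equation*}
\bar f=f+\tfrac12B(\tau_{+1}+\tau_{-1}).
\end{equation*}

\head{Proposition 1.} \textit{Let $L$ be a regular cost.}
\begin{enumerate}
\item[(a)] \textit{If the controller is optimal near $\bar x\in\Sigma$ and $\tau_{+1}(\bar x)\ne\tau_{-1}(\bar x)$, then $\bar f$ is tangent to $\Sigma$ at $\bar x$.}
\item[(b)] \textit{Suppose that the hypotheses of (a) hold on a dense subset of $\Sigma$, that $\bar f=Y$, and that $\sgn\Lambda(q,0)=\sgn m$. Then $\sgn\Lambda=\sgn\mu$ on $\X$.}
\item[(c)] \textit{For $J=I$ and any gains, the controller (\ref{old}) is optimal near no point of its switching surface.}
\end{enumerate}

\pf First, we show that $V$ is Lipschitz near $\bar x$. Use stereographic coordinates $z\in\mathbb{R}^3$ on $\mathcal{S}^3$. The state is $(z,\dot z)$, and $L(z,\dot z,\ddot z)$ is quadratic in $\ddot z$ with a positive-definite leading part. A cubic polynomial joins any state near $\bar x$, at bounded cost, to a fixed state of finite value. Thus, $V$ is bounded near $\bar x$.

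On a compact neighborhood of $\bar x$, we have $L\ge\|\ddot z\|^2/C-C$. Nearly optimal trajectories that start close to $\bar x$ therefore remain in this neighborhood during a fixed interval $[0,t_0]$, with $\int_0^{t_0}\|\ddot z\|^2dt\le C$. To move the initial state from $x$ to $x'$, add to $z$ on this interval the cubic $\zeta$ with $(\zeta,\dot\zeta)(0)=x'-x$ and $(\zeta,\dot\zeta)(t_0)=0$. The cost changes by at most $C\|x'-x\|$, which proves the claim.

Next, let $\sigma\Lambda(x)>0$, and make the same correction on the initial arc generated by $\tau_\sigma$. This arc is optimal, so it satisfies the Euler--Lagrange equation. Integration by parts gives
\begin{equation}
V(x')\le V(x)+\lambda_\sigma(x)^T(x'-x)+o(\|x'-x\|),
\label{upper}
\end{equation}
where
\begin{equation*}
\lambda_\sigma=\Big(\tfrac{d}{dt}L_{\ddot z}-L_{\dot z},\ -L_{\ddot z}\Big)\Big|_{t=0}
\end{equation*}
is evaluated along mode $\sigma$. This formula defines a smooth covector field on both sides of $\Sigma$. By Rademacher's theorem and (\ref{upper}), $dV=\lambda_\sigma$ almost everywhere on the side $\sigma\Lambda>0$. Hence, $V$ is $C^1$ on that side. Since $V$ is continuous across $\Sigma$, the covectors $\lambda_{+1}$ and $\lambda_{-1}$ agree on the tangent spaces of $\Sigma$.

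Let $H(x,\lambda)=\min_\tau\{L+\lambda^T(f+B\tau)\}$. Dynamic programming shows that $H(x,\lambda_\sigma)=0$, with minimizer $\tau_\sigma$, on the side $\sigma\Lambda>0$. By continuity, this also holds at $\bar x$. The function $H(\bar x,\cdot)$ is a quadratic polynomial whose gradient at $\lambda_\sigma$ is $f+B\tau_\sigma$. Therefore,
\begin{equation*}
0=H(\bar x,\lambda_{+1})-H(\bar x,\lambda_{-1})=(\lambda_{+1}-\lambda_{-1})^T\bar f .
\end{equation*}
The two minimizers differ, so $\lambda_{+1}-\lambda_{-1}$ is a nonzero multiple of $d\Lambda$. This proves (a).

In (b), continuity makes $Y$ tangent to all of $\Sigma$. Thus, $\sgn\Lambda$ is constant along braking trajectories, which converge to $(p,0)$. This gives $\sgn\Lambda=\sgn\mu$ wherever $\mu\ne0$. A state with $\mu=0$ is a limit of states with either sign of $\mu$, so $\Lambda$ vanishes there.

Last, consider (\ref{old}). On $\Sigma$, we have $m=\alpha n^Th$ and $n\ne0$, so
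\begin{equation*}
n^T(Kn+k_n\dot n)=K\|n\|^2+\tfrac12k_n\alpha(n^Th)^2>0 .
\end{equation*}
The two laws thus differ on $\Sigma$. Their average is $-k_\omega h$, under which
\begin{equation*}
\dot\Lambda=\tfrac12\,n^Th\,\big(2\alpha k_\omega-1-\alpha^2\|h\|^2\big)\quad\text{on }\Sigma .
\end{equation*}
This is nonzero on a dense subset of $\Sigma$, so (c) follows from (a).\epf

Hysteresis does not remove the obstruction in (c), because $\sgn\Lambda$ remains a permitted initial mode near $\Sigma$.

\subsection{Algebraic Rules and Minimum Effort}
The figure of merit in~\cite{GBP} is the root-mean-square torque over a fixed interval. Accordingly, let $E_\sigma(x,T)$ be the least value of $\int_0^T\|\tau\|^2dt$ among inputs that steer $x$ to $x_\sigma$ at time $T$. The states for which $\sigma$ is a correct choice form the set
\begin{equation*}
\Op_T^\sigma=\{x: E_\sigma(x,T)\le E_{-\sigma}(x,T)\}.
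\end{equation*}
We say that a measurable rule $\varsigma:\X\to\{+1,-1\}$ \textit{saturates} if $\lim_{\kappa\to\infty}\varsigma(q,\kappa h)$ exists for almost every $(q,h)$. Every rule defined by finitely many polynomial inequalities saturates, because a polynomial in $\kappa$ eventually has constant sign. This covers the shorter-path rule and, for either current value of $\sigma$, the hysteretic rule of~\cite{GBP}.

\head{Proposition 2.} \textit{For every $J>0$, every $T>0$, and every saturating rule $\varsigma$,}
\begin{equation*}
\lim_{\kappa\to\infty}\frac{\operatorname{vol}\{x:\|h\|\le\kappa,\ x\in\Op_T^{\varsigma(x)}\}}{\operatorname{vol}\{x:\|h\|\le\kappa\}}=\frac12 .
\end{equation*}

The proof uses two facts about free motion. For $\bar x\in\X$, put
\begin{equation*}
A(s)=D\phi_s(\bar x)^{-1}B,\qquad W_t=\int_0^tA(s)A(s)^Tds .
\end{equation*}
Along any trajectory of (\ref{dyn}), a solution of the adjoint equation $\dot\lambda=-Df^T\lambda$ vanishes if $B^T\lambda$ vanishes on an interval. This is because $h\mapsto\dot q$ is an isomorphism. In particular, $W_t>0$ for $t>0$.

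\head{Lemma 1.} \textit{(a) For almost every $\bar x$, $W_N^{-1}\to0$ as $N\to\infty$. (b) If $\chi$ is bounded and measurable, and $\chi\circ\phi_t=\chi$ almost everywhere for each $t>0$, then $\chi(-q,h)=\chi(q,h)$ almost everywhere.}

\pf If $J$ is not a multiple of $I$, almost every $h$ lies on a nonconstant periodic orbit of Euler's equation. In that case, we consider only such $h$.

Suppose that $W_N^{-1}\not\to0$. Since $W_N$ increases with $N$, compactness gives a nonzero adjoint solution along the free orbit with $\int_0^\infty\|B^T\lambda\|^2ds<\infty$. The orbit is bounded and $W_1$ is uniformly positive on compact sets, so $\lambda(s)\to0$. The pairing of $\lambda$ with a solution of the linearized dynamics is constant. It therefore vanishes for every bounded such solution.

The generators of left multiplication on $\mathcal{S}^3$ are bounded solutions, so $\lambda$ has only an $h$-component. If $J$ is a multiple of $I$, this component is constant, a contradiction. Otherwise, $f$ is another bounded solution, so $\lambda$ is orthogonal to $h\times J^{-1}h$. The gradients $h$ and $J^{-1}h$ of the first integrals solve the adjoint equation. Hence, $\lambda$ is a combination of them with constant coefficients. It is then periodic, again a contradiction. This proves (a).

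For (b), replace $\chi$ by the upper limit of its time averages. This changes it on a null set and makes it exactly invariant. If $J$ is a multiple of $I$, every orbit with $h\ne0$ passes through $(-q,h)$, and we are done.

Otherwise, let $t_h$ be the period of $h$ and put $u=h/\|h\|$. Then $\phi_{t_h}(q,h)=(q\otimes\operatorname{Exp}(\Theta u),h)$. Montgomery's formula~\cite{Montgomery} states that
\begin{equation*}
\Theta=\frac{h^TJ^{-1}h}{\|h\|}\,t_h-\Omega \pmod{2\pi},
\end{equation*}
where $\Omega$ is the signed solid angle enclosed by the orbit of $u$. The right side is real analytic on each connected region of periodic orbits. It is unbounded there, because $t_h\to\infty$ at the separatrix (at the equator, for an axisymmetric body). Thus, $\Theta/\pi$ is irrational for almost every $h$. For such $h$, the function $\psi\mapsto\chi(q\otimes\operatorname{Exp}(\psi u),h)$ is invariant under an irrational rotation, so it is almost everywhere constant. Since $\operatorname{Exp}(2\pi u)=-\one$, Fubini's theorem gives (b).\epf

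\noindent\textit{Proof of Proposition 2.}~First, we collect some basic facts. Minimizers exist by weak compactness in $L^2$. Since the linearized dynamics are controllable, each minimizer has the form $\tau=-\frac12B^T\lambda$ for an adjoint solution $\lambda$. It is therefore determined by $x$ and $\lambda(0)$. As in Proposition~1, the functions $E_{\pm1}$ and $E=\min_\sigma E_\sigma$ are locally Lipschitz in $x$, and $\lambda(0)=dE$ wherever $E$ is differentiable. Hence, $\Op_T^{+1}\cap\Op_T^{-1}$ is a null set. Rescaling time gives
\begin{equation}
(q,\kappa h)\in\Op_T^\sigma\iff(q,h)\in\Op_{\kappa T}^\sigma .
\label{scale}
\end{equation}
Also, $E\le C/T$ on compact sets for $T\ge1$. To see this, stop the body during $[0,T/2]$ with a constant inertial torque, and then perform a rest-to-rest rotation.

Let $\chi$ be a weak-$*$ limit in $L^\infty(\X)$ of the indicators of $\Op_T^{+1}$, along a sequence $T\to\infty$. We show that $\chi$ is invariant under the free flow. Fix $t>0$, a small $\eta>0$, and a point $\bar x$ as in Lemma~1(a). Choose coordinates near $\bar x$ in which $W_t=I$, and then $N$ such that $W_N^{-1}\le\eta I$. Below, $\mathcal{B}$ is any sufficiently small ball about $\bar x$, and $T$ is sufficiently large.

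For each $x\in\mathcal{B}\cap\Op_T^{+1}$, choose a minimizer $\tau$ that ends at $x_{+1}$, and put $a=-\lambda(0)/2$. As $T\to\infty$, we have $\tau\to0$ in $L^2$. Thus, the trajectory approaches the free one on $[0,N]$, and positivity of the Gramian gives $a\to0$, uniformly in $x$.

By the implicit function theorem, an input $\tau+A^Tw$ steers any $x'\in\mathcal{B}$ to the same state $x(N)$. Here, $w\in\mathbb{R}^6$ depends smoothly on $(x',x,\tau)$ and vanishes for $x'=x$. The energy of this input on $[0,N]$, as a function of $x'$, has gradient $\lambda(0)$ at $x'=x$. Its Hessian at $(x',x,\tau)=(\bar x,\bar x,0)$ is $2W_N^{-1}$. By continuity,
\begin{equation*}
E(x',T)\le E(x,T)-2a^T(x'-x)+2\eta\|x'-x\|^2 .
\end{equation*}
For $x,x'\in\mathcal{B}\cap\Op_T^{+1}$, add the inequality with the two points exchanged. With $\Delta$ denoting differences, we obtain
\begin{equation}
\Delta a^T\Delta x\ge-2\eta\|\Delta x\|^2 .
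\label{mono}
\end{equation}

The point $P=\phi_{-t}(x(t))$ is a smooth function of $(x,a)$, with $P(x,0)=x$ and $\partial_aP(\bar x,0)=W_t=I$. Therefore,
\begin{equation*}
\Delta P=\Delta x+\Delta a+\varrho,\qquad\|\varrho\|\le\eta(\|\Delta x\|+\|\Delta a\|).
\end{equation*}
Eliminating $\Delta a$ gives $\|\varrho\|\le2\eta(2\|\Delta x\|+\|\Delta P\|)$. Taking the inner product of $\Delta P$ with $\Delta x$ and using (\ref{mono}), we find
\begin{equation*}
(1+2\eta)\|\Delta P\|\ge(1-6\eta)\|\Delta x\| .
\end{equation*}
Since $\phi_t$ preserves volume, the map $x\mapsto x(t)$ multiplies outer volume by at least $1-C\eta$.

By the principle of optimality, $x(t)\in\Op_{T-t}^{+1}$. By (\ref{scale}), multiplying its momentum by $1-t/T$ gives a point of $\Op_T^{+1}$. This point tends uniformly to $\phi_t(x)$. Letting $T\to\infty$, we conclude that
\begin{equation*}
\int_{\mathcal{B}}\chi\circ\phi_t=\int_{\phi_t(\mathcal{B})}\chi\ \ge\ (1-C\eta)\int_{\mathcal{B}}\chi .
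\end{equation*}
Shrinking $\mathcal{B}$ and then $\eta$ gives $\chi\circ\phi_t\ge\chi$ almost everywhere, by Lebesgue's differentiation theorem. Equality follows because the sets $\{\|h\|\le\kappa\}$ are invariant and have finite volume.

Last, $q\mapsto-q$ exchanges $\Op_T^{+1}$ and $\Op_T^{-1}$, so $\chi(q,h)+\chi(-q,h)=1$. Lemma~1(b) now gives $\chi=\frac12$. Hence, the indicators of both sets converge weak-$*$ to $\frac12$ as $T\to\infty$. By (\ref{scale}), the quotient in the proposition is the fraction of $\{\|h\|\le1\}$ on which $x\in\Op_{\kappa T}^{\varsigma(q,\kappa h)}$. On this set, $\varsigma(q,\kappa h)$ converges in $L^1$, so the fraction tends to $\frac12$.\epf

Proposition~2 counts how often the initial selection is wrong. It does not estimate the resulting loss.

\section{A New Switching Attitude Controller}\label{S4}
\subsection{Definition of the Control Law}
Proposition~1(b) directs us to switch on the sign of $\mu$. For $c>0$, define the LFs and torque laws
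\begin{align}
V_\sigma&=S+2c(1-\sigma\mu),\label{LF}\\
\tau_\sigma&=-\tfrac12R^{-1}\nabla_hV_\sigma=-kh+\sigma cR^{-1}g .\label{law}
\end{align}
The switching function is $\Lambda=V_{-1}-V_{+1}=4c\mu$. As in~\cite{Mayhew,GBP}, the hysteretic implementation replaces $\sigma$ by $-\sigma$ whenever $\sigma\Lambda\le-\delta$. We take $0<\delta<4c$. The associated cost is
\begin{equation}
L=\|\tau\|_R^2+\ell,\qquad \ell=k^2e+c^2\|g\|_{R^{-1}}^2 .
\label{cost}
\end{equation}
The function $\ell$ is smooth and even in $q$, so it depends only on the physical state. At rest,
\begin{equation}
\ell(q,0)=\Big(\frac{c}{2k_0}\Big)^2n^TMn,\qquad M=J^{-1}R^{-1}J^{-1}.
\label{M}
\end{equation}
In particular, $\ell$ vanishes only at the two targets.

\subsection{Optimality and Stability of the Switching Dynamics}
\head{Proposition 3.} \textit{Let $J>0$, $k_0>0$, $k_1\ge0$, and $c>0$ be arbitrary, let $R$ satisfy (\ref{R}), and let the cost be (\ref{cost}).}
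\begin{enumerate}
\item[(a)] \textit{The value function on all of $\X$ is}
\begin{equation*}
V=\min\{V_{+1},V_{-1}\}=S+2c(1-|\mu|).
\end{equation*}
\textit{If $\mu\ne0$ initially, the unique optimal input is generated by (\ref{law}) with $\sigma=\sgn\mu$. If $\mu=0$, both modes are optimal.}
\item[(b)] \textit{The hysteretic controller switches at most once, at $t=0$. Its cost is less than $V+\delta$. For the resulting $\sigma$, and constants $C,\gamma_0>0$ independent of the initial condition,}
\begin{equation*}
\|x(t)-x_\sigma\|\le C\exp(-\gamma_0t)\,\|x(0)-x_\sigma\| .
\end{equation*}
\item[(c)] \textit{If a disturbance $d$ is added to the torque of the hysteretic controller, then $\dot V_\sigma\le-\gamma V_\sigma+\|d\|_R^2$ between switches, for a constant $\gamma>0$. Each switch lowers $V_\sigma$ by at least $\delta$.}
\end{enumerate}

\pf First, (\ref{mudot}) and (\ref{square}) give, for every input,
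\begin{align}
L+\dot V_\sigma&=\|v\|_R^2-2c\sigma g^Tv+c^2\|g\|_{R^{-1}}^2\nonumber\\
&=\|\tau-\tau_\sigma\|_R^2 .\label{id}
\end{align}
Hence, every input that steers $x$ to $x_\sigma$ costs exactly
\begin{equation}
V_\sigma(x)+\int_0^\infty\|\tau-\tau_\sigma\|_R^2\,dt .
\label{exact}
\end{equation}
Moreover, along mode $\sigma$,
\begin{equation}
\sigma\dot\mu=c\|g\|_{R^{-1}}^2\ge0 .
\label{commit}
\end{equation}

Next, we show that for each $\eta>0$ there is $\gamma>0$ such that
\begin{equation}
\ell\ge\gamma V_\sigma\quad\text{on }\{\sigma\mu\ge-1+\eta\}.
\label{coercive}
\end{equation}
We always have $k^2e\ge k_0S$. Choose $e_1>0$ such that $G$ is invertible on $\{e\le e_1\}$. For $e\le e_1$,
\begin{equation*}
C\|g\|_{R^{-1}}^2\ge\|\nu\|^2=1-\mu^2\ge\eta(1-\sigma\mu).
\end{equation*}
For $e\ge e_1$, we have $V_\sigma\le S+4c\le CS$. These bounds prove (\ref{coercive}).

By (\ref{id}), (\ref{commit}), and (\ref{coercive}), mode $\sigma$ makes $V_\sigma$ decay exponentially whenever $\sigma\mu>-1$ initially. To pass to the state, note that $2(1-\sigma\mu)=\|p-\sigma\one\|^2$ and $\|p-q\|\le C\|h\|$. Thus, $V_\sigma$ lies between two positive multiples of $s+k_1s^2$, where $s=\|x-x_\sigma\|^2$. It follows that
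\begin{equation}
s(t)\le C\exp(-\gamma t/2)\,s(0).
\label{decay}
\end{equation}
Mode $\sigma$ therefore converges to $x_\sigma$ at cost $V_\sigma(x)$. Together with (\ref{exact}), this proves (a).

After a possible switch at $t=0$, the hysteretic controller has $\sigma\Lambda>-\delta$. By (\ref{commit}), this inequality persists, so there is no further switch. The cost is $V_\sigma(x)<V(x)+\delta$. We may take $\eta=1-\delta/(4c)$ for every initial condition, so (\ref{decay}) proves (b).

Last, in the presence of $d$,
\begin{equation*}
\dot V_\sigma=-\ell-\|\tau_\sigma\|_R^2-2\tau_\sigma^TRd\le-\ell+\|d\|_R^2 .
\end{equation*}
Between switches, (\ref{coercive}) applies with the same $\eta$. At a switch, the LF changes by $V_{-\sigma}-V_\sigma=\sigma\Lambda\le-\delta$. This proves (c).\epf

\subsection{Relation to the Earlier Switching Function}
Let $J=R=I$. For linear damping, $k_1=0$, the optimal selection is the sign of
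\begin{equation*}
\mu=m\cos\frac{\|h\|}{2k_0}-\frac{n^Th}{\|h\|}\sin\frac{\|h\|}{2k_0}.
\end{equation*}
Its Taylor polynomials in $h$ of degrees zero and one are the shorter-path rule and the switching function in (\ref{old}) with $\alpha=1/(2k_0)$. Unlike them, $\mu$ keeps changing sign as the speed increases.

For $k_0=1/(2\alpha)$ and $k_1=\alpha/2$, we obtain instead $\theta\|h\|=2\arctan(\alpha\|h\|)$, and
\begin{equation*}
\mu=\frac{m-\alpha\,n^Th}{\sqrt{1+\alpha^2\|h\|^2}}.
\end{equation*}
Thus, the switching surface of~\cite{GBP} is exactly optimal for (\ref{cost}) once it is paired with this cubic damping and the laws (\ref{law}).

\section{Optimal Feedback for Prescribed Costs}\label{S5}
The attitude term in (\ref{cost}) was built from $\mu$. Now, we consider the polynomial cost
\begin{equation}
L_\eps=\|\tau\|_R^2+(k_0+k_1e)^2e+\eps^2\,n^TMn,
\label{direct}
\end{equation}
with $M$ as in (\ref{M}). It penalizes torque, speed, and attitude separately. For $k_1=0$ and $J=R=I$, it is the standard quadratic cost $\|\tau\|^2+k_0^2\|\omega\|^2+\eps^2\|n\|^2$.

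\head{Proposition 4.} \textit{Fix $J>0$, $k_0>0$, $k_1\ge0$, a weight $R$ as in (\ref{R}), and $e_0\in(0,\infty]$, with $e_0<\infty$ if $k_1=0$. There are $\eps_0,C>0$ such that, for $0<\eps<\eps_0$, there exist smooth functions $V_\sigma^\eps$ on}
\begin{equation*}
\mathcal{D}_\sigma=\{\sigma\mu\ge-\tfrac12,\ e\le e_0+1\}
\end{equation*}
\textit{with the following properties.}
\begin{enumerate}
\item[(a)] \textit{At every state with $e\le e_0$, the value function of (\ref{direct}) is the smallest of the $V_\sigma^\eps$ defined there. An optimal input is obtained by selecting a minimizing $\sigma$ once and applying}
\begin{equation*}
\tau_\sigma^\eps=-\tfrac12R^{-1}\nabla_hV_\sigma^\eps
\end{equation*}
\textit{for all time. The state converges to $x_\sigma$, and the optimal input is unique unless $V_{+1}^\eps=V_{-1}^\eps$ initially.}
\item[(b)] \textit{The set $\{V_{+1}^\eps=V_{-1}^\eps\}$ is a smooth hypersurface contained in $\{|\mu|\le C\eps\}$. Outside this band, the minimizing mode is $\sgn\mu$.}
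\item[(c)] \textit{On $\mathcal{D}_\sigma$, the functions $V_\sigma^\eps$ and $\tau_\sigma^\eps$ differ by at most $C\eps^2$ from (\ref{LF}) and (\ref{law}) with $c=2k_0\eps$.}
\end{enumerate}

We use Fenichel's theorem~\cite[Theorem~9.1]{Fenichel} in the following form. Let $X_\eps$ be a smooth family of vector fields. Let $\mathcal{C}_0$ be a manifold of equilibria of $X_0$ whose normal eigenvalues have nonzero real parts. Fix a compact piece of $\mathcal{C}_0$ and a finite order of differentiability. For small $\eps$, this piece continues to a locally invariant manifold $\mathcal{C}_\eps$ that contains all nearby equilibria. The local stable manifolds of its points continue to fibers over $\mathcal{C}_\eps$. These objects, and the field $\eps^{-1}X_\eps$ restricted to $\mathcal{C}_\eps$, are differentiable to the chosen order jointly in the base point and $\eps$, including at $\eps=0$. A trajectory that starts on a fiber approaches that of its base point exponentially, as long as the latter stays in the piece.

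\pf We seek $V_{+1}^\eps=S+\eps U$. By (\ref{square}), every input satisfies
\begin{equation}
L_\eps+\dot V_{+1}^\eps=\|\tau-\tau_{+1}^\eps\|_R^2+\eps H_\eps(x,dU),
\label{id2}
\end{equation}
where
\begin{align*}
H_\eps(x,\lambda)&=\lambda^TY+\eps H_*(x,\lambda),\\
H_*(x,\lambda)&=n^TMn-\tfrac14\|B^T\lambda\|_{R^{-1}}^2 .
\end{align*}
We construct a solution of $H_\eps(x,dU)=0$ close to $U_0=4k_0(1-\mu)$, and then verify optimality.

\textit{Step 1: bounded speeds.} Use the coordinates $(p,h)$, with conjugate variables $(\xi,y)$. Then $H_0=y^T(h\times J^{-1}h-kh)$. Its Hamiltonian flow has the manifold of equilibria $\mathcal{C}_0=\{h=y=0\}\cong T^*\mathcal{S}^3$. The normal eigenvalues are $-k_0$ and $k_0$, each with multiplicity three. The stable manifold of the point $(p,\xi)$ consists of all points with the same $(p,\xi)$ and $y=0$.

The limit of $\eps^{-1}X_\eps$ on $\mathcal{C}_0$ is the Hamiltonian field of $H_*|_{\mathcal{C}_0}$. At $h=0$, (\ref{mudot}) gives $\nabla_hU_0=2J^{-1}n$, so $H_*(x,dU_0)=0$ there. Hence, the graph $\xi=dU_0(p)$ is invariant under this limiting field. On the graph,
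\begin{equation*}
\dot p=-\frac{1}{2k_0}\,p\otimes[0;M\nu],\qquad\dot\mu=\frac{\nu^TM\nu}{2k_0}.
\end{equation*}
The cap $\{\mu\ge-\frac34\}$ is forward invariant and is attracted to $\one$, where the linearization is $-M/(2k_0)$. Since the field is Hamiltonian, its other three eigenvalues at $(\one,0)$ are positive. Thus, $(\one,0)$ is hyperbolic, and the graph over the cap is a compact piece of its stable manifold.

Apply Fenichel's theorem on a compact neighborhood of this piece. The point $(x,\lambda)=(x_{+1},0)$ is an equilibrium for every $\eps$. For small $\eps>0$, it is hyperbolic, with six stable eigenvalues. By the stable manifold theorem with parameters, the piece continues to a piece of the stable manifold of this equilibrium within $\mathcal{C}_\eps$.

Take the union of the fibers over the continued piece, and transport it backward by the flow for a fixed time. We obtain a six-dimensional piece of the full stable manifold that depends differentiably on $\eps$, to any chosen order. At $\eps=0$, it is the graph of $dU_0$. It covers any given bounded range of $e$ if the fixed time is long enough. Therefore, for small $\eps$, it contains the graph of a one-form
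\begin{equation}
\beta_\eps=dU_0+O(\eps)\quad\text{in }C^1
\label{beta}
\end{equation}
over $\{\mu\ge-\frac23\}$ and that range of $e$.

The flow preserves $H_\eps$ and the symplectic form, and it contracts vectors tangent to the stable manifold. Both therefore vanish on that manifold. Thus, $H_\eps(x,\beta_\eps)=0$ and $\beta_\eps$ is closed. For each $\eps>0$, it is smooth, because the stable manifold is.

\textit{Step 2: all speeds, when $k_1>0$.} For $h\ne0$, put $z=1/\sqrt e$ and $\hat h=zh$. The vector $\hat h$ lies on a compact ellipsoid, and infinite speed corresponds to $z=0$. We have
\begin{equation*}
\frac{\partial z}{\partial h}=-z^2\hat h^TR,\qquad\frac{\partial\hat h}{\partial h}=z(I-\hat h\hat h^TR).
\end{equation*}
Hence, the columns of $B$ extend smoothly to all real $z$ in the coordinates $(q,\hat h,z)$. The map $p$ extends too, since it is the attitude reached by free motion from $(q,\hat h)$ after the time $\int_z^\infty ds/(k_1+k_0s^2)$. In the coordinates $(p,\hat h,z)$,
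\begin{equation*}
zY=\big(0,\ \hat h\times J^{-1}\hat h,\ k_1+k_0z^2\big).
\end{equation*}
Thus, $zH_\eps$ is a smooth Hamiltonian for all real $z$. On the zero level, in $\{z>0\}$, it has the same oriented orbits as $H_\eps$.

Take the part of the graph of $\beta_\eps$ over $z=1$, and transport it backward by the flow of $zH_\eps$. At $\eps=0$, it reaches $z=-1$ in finite time, because $k_1>0$, and it sweeps out the graph of $dU_0$. By smooth dependence on $\eps$ over this finite time, the swept manifold remains a graph over $\{\mu\ge-\frac12,\ 0\le z\le1\}$ for small $\eps$. This graph satisfies (\ref{beta}) in the extended coordinates, and $z$ remains monotone along its orbits. Its part with $z>0$ therefore belongs to the stable manifold. It agrees near $z=1$ with the graph from Step~1, because the latter is invariant. This extends $\beta_\eps$ to all speeds, with uniform estimates.

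\textit{Step 3: verification.} The set $\mathcal{D}_{+1}$ is contractible, so $\beta_\eps=dU_\eps$ with $U_\eps(x_{+1})=0$. Define
\begin{equation*}
V_\sigma^\eps(q,h)=S+\eps U_\eps(\sigma q,h).
\end{equation*}
Part (c) follows from (\ref{beta}). On the overlap $\{|\mu|\le\frac12\}$,
\begin{equation*}
\Lambda_\eps:=V_{-1}^\eps-V_{+1}^\eps=\eps\big(8k_0\mu+O(\eps)\big),
\end{equation*}
and the same estimate holds for the first derivatives in $q$. This proves (b).

Let $\tilde V$ be the smallest of the $V_\sigma^\eps$ defined at a state, and call $\sigma$ \textit{active} if it attains this minimum. By (b), an active mode has $\sigma\mu\ge-C\eps$, so $\tilde V$ is locally Lipschitz. By (\ref{id2}) and the symmetry $q\mapsto-q$,
\begin{equation}
L_\eps+\dot V_\sigma^\eps=\|\tau-\tau_\sigma^\eps\|_R^2\quad\text{on }\mathcal{D}_\sigma .
\label{id3}
\end{equation}
Along any trajectory, the derivatives of $\tilde V$ and $V_\sigma^\eps$ agree at almost every time at which $\sigma$ is active. Hence, a trajectory that converges to a target while remaining in $\{e<e_0+1\}$ costs at least $\tilde V(x(0))$. Equality requires the use of an active law at almost every time. If $e_0<\infty$, a converging trajectory that starts with $e\le e_0$ and reaches $e=e_0+1$ costs at least $S(e_0+1)$, by (\ref{square}). For small $\eps$, this exceeds $\tilde V(x(0))\le S(e_0)+C\eps$.

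Last, apply $\tau_\sigma^\eps$ from a state with $e\le e_0$ at which $\sigma$ is active. On the overlap, subtracting the two identities (\ref{id3}) gives
\begin{equation*}
\sigma\dot\Lambda_\eps=\|\tau_{+1}^\eps-\tau_{-1}^\eps\|_R^2\ge0 .
\end{equation*}
Thus, $\sigma$ remains active, and it remains the only active mode if it is so initially. Since $\dot V_\sigma^\eps=-L_\eps$ and $|V_\sigma^\eps-S|\le C\eps$, the trajectory stays in a compact subset of the interior of $\mathcal{D}_\sigma$. By LaSalle's invariance principle, it converges to the only point of $\mathcal{D}_\sigma$ with $h=n=0$, which is $x_\sigma$. Its cost is therefore $V_\sigma^\eps(x(0))=\tilde V(x(0))$. Together with the equality condition above, this proves (a).\epf

\section{Conclusions}\label{S6}
We showed that a choice between two smooth torque laws, made by comparing two LFs, can be optimal among all inputs for the full dynamics of any rigid body. For the cost (\ref{cost}), the solution is explicit and global, and it selects the equilibrium nearer to the braking attitude. For the prescribed cost (\ref{direct}) with small $\eps$, the exact solution has the same structure and makes the same choice outside a band $|\mu|\le C\eps$. This holds globally if $k_1>0$ and on any given bounded set if $k_1=0$.

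The threshold $\eps_0$ is not explicit, and we did not treat general weight matrices or torque limits. For the fixed-horizon effort problem, Proposition~2 excludes all algebraic rules but does not identify the optimal one. The new controller has not been tested in flight.

\end{document}
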